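# When Is Linear Tracking of a Time Varying Parameter Minimax? A Sharp Threshold in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter in $\mathbb R^d$ moves by at most $K$ per step. At each step we receive an independent observation whose maximum likelihood estimator is unbiased, with total variance at most $\sigma^2$. We study the smallest asymptotic mean square error that can be guaranteed over all such models and trajectories. For $d\ge4$ we prove that it equals the error of the best linear tracker, a triangular moving average, if and only if $\sigma^2/K^2\le\binom d3$. Up to this threshold we therefore obtain the exact minimax error, even when the tracker knows the model. Beyond it, a truncated cubic correction does strictly better, with no assumption on moments higher than the second. For fixed $d$ its relative gain does not vanish as $K\to0$. For $d\le3$, linear tracking is minimax when $\sigma^2/K^2\le1$ and is not minimax when $\sigma^2/K^2>4$; the range in between is left open.

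**Keywords** Online estimation · Minimax risk · Maximum likelihood · Non-stationary optimization

**Mathematics Subject Classification** 62C20 · 62L12 · 65K10

## 1 Introduction

The limits of algorithms that follow a moving optimum have been examined from several directions. Lower bounds for first order methods in a deterministic setting are given in [12]. For noisy data, upper bounds can be found in [2], [5], and lower bounds that are sharp up to constant factors in [4], [10].

In statistics, minimax *linear* estimators of a smooth trend at one point go back to [11], [15]; for a Lipschitz trend their weights are triangular. Nonlinear estimators can do strictly better in scalar problems of this type [14]. Under Gaussian noise, however, they save at most one fifth of the risk [8], [7], [6], and in Gaussian problems of growing dimension linear estimators can be asymptotically minimax [13].

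Recently, Bernardi, Lanconelli and Lauria [3] proposed to track a Lipschitz parameter by exponentially averaging the one observation maximum likelihood estimator (MLE). Their guarantee requires only that the observations be independent and that the MLE be unbiased with bounded total variance. The results above do not determine the best guarantee under these hypotheses. The noise need not be Gaussian or have a third moment, and its law, including the orientation of its covariance, may change with the parameter.

We show that in dimension $d\ge4$ this problem has a sharp transition. If $\sigma^2/K^2\le\binom d3$, the triangular average is exactly minimax among all trackers. Otherwise there is a nonlinear tracker, the same for all models, with a strictly smaller worst-case error. Both statements depend on whether $\mathbb R^d$ has room for the drift and for the noise of every observation in the averaging window to point in mutually orthogonal directions. To our knowledge, neither the exact minimax value nor the threshold was known.

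## 2 The Framework

A *model* is a family of densities $\{p(\cdot|\lambda)\}_{\lambda\in\Lambda}$ with $\Lambda\subset\mathbb R^d$. The observations $X_t\sim p(\cdot|\lambda_t^\star)$, $t\in\mathbb N$, are independent, and the trajectory $\{\lambda^\star_t\}$ is deterministic. We fix $\sigma,K>0$, write $\|\cdot\|$ for the Euclidean norm, and adopt the hypotheses of [3], where $\sigma^2$ is denoted by $dM$.

**Assumption 2.1** *(Unbiased MLE with bounded total variance)* The estimator $T(x)=\arg\max_\lambda p(x|\lambda)$ is available in closed form, and for all $\lambda\in\Lambda$
$$\mathbb E_\lambda T(X)=\lambda,\qquad \mathbb E_\lambda\|T(X)-\lambda\|^2\le\sigma^2 .$$

**Assumption 2.2** *(Lipschitz trajectory)* For all $t$, $\|\lambda^\star_{t+1}-\lambda^\star_t\|\le K$.

A *tracker* is a sequence of measurable functions $\hat\lambda_t=\hat\lambda_t(X_1,\dots,X_t)$. It is *linear* if each $\hat\lambda_t$ is an affine function of $T(X_1),\dots,T(X_t)$. Theorem 3.4 of [3] states that, for $0<\alpha<1$, the linear tracker
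$$\hat\lambda_t=\hat\lambda_{t-1}+\alpha\,(T(X_t)-\hat\lambda_{t-1})\tag{2.1}$$
satisfies
$$\limsup_{t\to\infty}\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2\le\frac{\alpha\sigma^2}{2-\alpha}+\frac{(1-\alpha)^2dK^2}{\alpha^2}.\tag{2.2}$$

The best bound that could replace (2.2), with any tracker in place of (2.1), is
$$\mathcal R:=\sup_{\text{models}}\ \inf_{\text{trackers}}\ \sup_{\text{trajectories}}\ \limsup_{t\to\infty}\ \mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2,$$
where models and trajectories obey Assumptions 2.1 and 2.2. The order of the quantifiers allows the tracker to know the model. The trackers in our upper bounds do not use this knowledge.

## 3 Statement of the Main Results

Set $\rho:=\sigma^2/K^2$, and let $h>1$ be the unique solution of
$$\sum_{j\ge0}j\,(h-j)_+=\rho .$$
Evaluating the left side at a positive integer $k$ shows that
$$h\le k\iff\rho\le\binom{k+1}3.\tag{3.1}$$
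Put
$$n:=\lceil h\rceil,\qquad u_j:=(h-j)_+,\qquad U:=\sum_{j\ge0} u_j,\qquad w_j:=u_j/U,$$
and define
$$L_t:=\sum_{j=0}^{n-1}w_jT(X_{t-j}),\qquad R_{\rm lin}:=\frac{\sigma^2h}{U}.$$

We first record what classical arguments give. Apart from their adaptation to tracking, we claim no novelty for these bounds; see [15], [6], [13].

**Proposition 3.1** *Let Assumptions 2.1 and 2.2 hold.*

1. *For $t\ge n$ we have $\mathbb E\|L_t-\lambda^\star_t\|^2\le R_{\rm lin}$. In the model $\mathcal N(\lambda,\sigma^2I/d)$, every linear tracker has asymptotic error at least $R_{\rm lin}$ on some trajectory.*
2. *We have $\max\{\frac45,\frac{d-1}{d+2}\}\,R_{\rm lin}\le\mathcal R\le R_{\rm lin}$.*
3. *For a suitable $\alpha$, the asymptotic error of (2.1) is at most $\frac98R_{\rm lin}$.*

Thus $R_{\rm lin}$ is the minimax error among linear trackers. Our first theorem gives a range in which no tracker improves on it.

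**Theorem 3.2** *If $\sigma^2/K^2\le\max\{1,\binom d3\}$, then $\mathcal R=R_{\rm lin}$. More precisely, for every $\varepsilon>0$ there is a model satisfying Assumption 2.1, with $\Lambda=\mathbb R^d$, jointly continuous density and $T(x)=x$, in which every tracker has*
$$\limsup_{t\to\infty}\mathbb E\|\hat\lambda_t-\lambda^\star_t\|^2\ge R_{\rm lin}-\varepsilon$$
*on some trajectory satisfying Assumption 2.2.*

The second theorem goes in the opposite direction.

**Theorem 3.3** *Let $\rho_0>\max\{4,\binom d3\}$. There is $\gamma=\gamma(d,\rho_0)>0$ with the following property. Whenever $\sigma^2/K^2\ge\rho_0$, there is a tracker, given by a fixed function of $T(X_t),\dots,T(X_{t-3n+1})$, such that*
$$\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2\le(1-\gamma)R_{\rm lin}\qquad\text{for all }t\ge3n,$$
*for all models and trajectories satisfying Assumptions 2.1 and 2.2.*

The two thresholds coincide for $d\ge4$, which gives the following.

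**Corollary 3.4** *If $d\ge4$, then $\mathcal R=R_{\rm lin}$ if and only if $\sigma^2/K^2\le\binom d3$.*

By (3.1), this condition says that $n+1\le d$. The two proofs arrive at it as follows.

– **Orthogonal noise.** Stein [16] motivated shrinkage by observing that signal and Gaussian noise are nearly orthogonal in high dimension. When $n+1\le d$, the drift and the $n$ noise vectors can be made exactly orthogonal, with fixed lengths, while the noises remain independent. The posterior mean is then exactly linear. This is possible because the noise law depends on the parameter. For additive noise independent of the signal, linearity of optimal estimators from several observations is a rigid property associated with the Gaussian law [9], [1].

– **A cubic correction.** Consider a configuration on which $L_t$ attains its worst-case error, with drift direction $s$ and noise covariances $\Sigma_a$. We construct a cubic statistic whose expected inner product with the error of $L_t$ is a positive combination of the numbers $\langle s,\Sigma_as\rangle$ and $\operatorname{tr}(\Sigma_a\Sigma_b)$, $a\ne b$. These cannot all vanish when $n+1>d$. Subtracting a small multiple of the statistic, suitably truncated, then lowers the worst-case error.

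**Remark 3.1** Theorem 3.2 concerns the worst model, and a particular model may allow a smaller error. It also uses the fact that Assumption 2.1, as in [3], restricts only the total variance. The constant $\gamma$ in Theorem 3.3 is obtained by compactness, and we do not estimate it from below. By Proposition 3.1 it cannot exceed $\min\{1/5,\,3/(d+2)\}$.

## 4 Examples

### 4.1 A Fast Moving Parameter

Let $K\ge\sigma$, in any dimension. Then $h=1+\rho$, and Theorem 3.2 gives
$$L_t=\frac{(K^2+\sigma^2)\,T(X_t)+\sigma^2\,T(X_{t-1})}{K^2+2\sigma^2},\qquad \mathcal R=\sigma^2-\frac{\sigma^4}{K^2+2\sigma^2}.$$
Corollary 3.1 of [3] says that the one observation MLE can be improved upon for every $K$. For $K\ge\sigma$, the largest improvement that can be guaranteed is therefore exactly $\sigma^4/(K^2+2\sigma^2)$, and one past observation suffices to obtain it.

### 4.2 The Threshold in Dimension Ten

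Take $d=10$, $K=1$ and $\sigma^2=120=\binom{10}3$. Then $h=9$, $U=45$ and $\mathcal R=24$. The bound (2.2), optimized over $\alpha$, is about $49.6$. The factor $d$ in its second term can be dropped (see Section 6.1), which brings it to about $26.0$. For every $\sigma^2>120$, no linear tracker is minimax.

## 5 Conclusions

Under the hypotheses of [3], the worst-case error of the tuned recursion (2.1) exceeds the optimum by a factor of at most $45/32$. The optimum equals $R_{\rm lin}$ when $\sigma^2/K^2\le\max\{1,\binom d3\}$ and is strictly smaller when $\sigma^2/K^2>\max\{4,\binom d3\}$. We have not determined its value in the second range. Whether linear tracking is minimax remains undecided only for $d\le3$ and $1<\sigma^2/K^2\le4$, where the window contains exactly three observations.

## 6 Proofs of the Main Results

Let $B:=K\sum_jjw_j$. The definition of $h$ gives
$$\sum_ju_j^2=hU-\rho,\qquad B=\frac{K\rho}{U},\qquad \sigma^2w_j=BKu_j,\qquad R_{\rm lin}=\sigma^2\sum_jw_j^2+B^2.\tag{6.1}$$

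### 6.1 Proof of Proposition 3.1

*Upper bounds.* Fix $t\ge n$. For $1\le i\le n-1$ put
$$z_i:=\frac{\lambda^\star_{t-i+1}-\lambda^\star_{t-i}}{K},\qquad \pi_i:=\frac KB\sum_{j\ge i}w_j .$$
Then $\|z_i\|\le1$ and $\sum_i\pi_i=1$. The normalized bias satisfies
$$s:=\frac{\lambda_t^\star-\mathbb EL_t}{B}=\sum_i\pi_iz_i,\qquad \sum_i\pi_i\|z_i-s\|^2\le1-\|s\|^2.\tag{6.2}$$
In particular $\|s\|\le1$, so independence and (6.1) yield $\mathbb E\|L_t-\lambda_t^\star\|^2\le R_{\rm lin}$.

The recursion (2.1) has weights $\alpha(1-\alpha)^j$. Its initial condition contributes $(1-\alpha)^t(\hat\lambda_0-\lambda_t^\star)$ to the error, which tends to zero. With $y=(1-\alpha)/\alpha$, independence and the triangle inequality bound its asymptotic error by
$$\frac{\sigma^2}{1+2y}+K^2y^2 .$$
Choose $y=B/K$. The density $f$ equal to $w_j$ on $[j,j+1)$ has mean $\mu=y+\frac12$. By the Cauchy–Schwarz inequality,
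$$4\mu^2\le\Big(\int_0^\infty f(x)(3\mu-x)_+\,dx\Big)^2\le9\mu^3\sum_jw_j^2 .$$
Hence $1/(1+2y)\le\frac98\sum_jw_j^2$, which proves part 3.

*Lower bounds.* We use the following reduction to a Bayes problem.

**Lemma 6.1** *Fix a model with $\Lambda=\mathbb R^d$. Let $\theta_0,\dots,\theta_{n-1}$ be random vectors with $\|\theta_{n-1}\|\le K$ and $\|\theta_j-\theta_{j+1}\|\le K$. Given these, let $X^{(j)}\sim p(\cdot|\theta_j)$ be independent. If the Bayes risk for estimating $\theta_0$ from the $X^{(j)}$ is $b$, then every tracker has asymptotic error at least $b$ on some trajectory satisfying Assumption 2.2. The same holds with both estimators and trackers restricted to be linear.*

*Proof* Suppose the trajectory has been fixed up to a time $t_0$ with $\lambda^\star_{t_0}=0$. Continue it by $\theta_{n-1},\dots,\theta_0$. The observations up to $t_0$ are independent of this segment and of its observations. So the error at time $t_0+n$, averaged over the segment, is at least $b$. Fix a realization of the segment for which the error is at least $b$, return to the origin in steps of length at most $K$, and repeat. ∎

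We take $\theta_j=Ku_js$, where $s$ is now a random vector with $\|s\|\le1$. Suppose that $\|s\|=1$ and $X^{(j)}=\theta_j+\xi_j$. Suppose also that, conditionally on a variable determining $s$, the $\xi_j$ are independent and centered with $\mathbb E\|\xi_j\|^2=\sigma^2$. By (6.1),
$$\hat s:=\frac{\sum_ju_jX^{(j)}}{KhU}\qquad\text{satisfies}\qquad\hat s-s=\frac{\sum_ju_j\xi_j-K\rho\,s}{KhU}.\tag{6.3}$$
It follows that
$$\mathbb E\langle\hat s-s,X^{(j)}\rangle=0\quad\text{for all }j,\qquad \mathbb E\|Kh\hat s-\theta_0\|^2=R_{\rm lin}.\tag{6.4}$$

In the model $\mathcal N(\lambda,\sigma^2I/d)$, take $s$ uniform on the unit sphere. All means vanish and all cross-covariance matrices are multiples of $I$. So (6.4) shows that $\hat s$ is the best affine estimator of $s$, which completes part 1.

In the same model a sufficient statistic is $V=s+\mathcal N(0,\tau I/d)$, where
$$\tau=\frac{\rho}{hU-\rho},\qquad K^2h^2\frac{\tau}{1+\tau}=R_{\rm lin}.$$
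Let $d\ge2$ and reveal $A=\langle V,s\rangle$ as well, which cannot increase the Bayes risk. By symmetry, the posterior mean of $s$ is then $AV/\|V\|^2$. The variable $J=\|V\|^2-A^2\sim(\tau/d)\chi^2_{d-1}$ is independent of $A\sim\mathcal N(1,\tau/d)$. So the Bayes risk for $s$ is at least
$$\mathbb E\frac{J}{A^2+J}\ge\frac{(\mathbb EJ)^2}{\mathbb E[J(A^2+J)]}=\frac{(d-1)\tau}{d+(d+2)\tau}\ge\frac{d-1}{d+2}\cdot\frac\tau{1+\tau}.$$

Finally, by [7], the minimax risk for estimating $\vartheta\in[-1,1]$ from $\mathcal N(\vartheta,\tau)$ is at least $\frac45\,\tau/(1+\tau)$. This minimax risk equals the largest Bayes risk. Apply Lemma 6.1 with $s=(\vartheta,0,\dots,0)$, in Gaussian location models whose covariance is diagonal with trace $\sigma^2$ and first entry tending to $\sigma^2$. This gives $\mathcal R\ge\frac45R_{\rm lin}$. ∎

### 6.2 Proof of Theorem 3.2

By (3.1), either $n=2$ or $n+1\le d$.

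*Step 1: an experiment with a linear posterior mean.* We construct a latent variable $\omega$, a unit vector $s(\omega)$ and noises as in (6.3), such that
$$\mathbb E[s\mid X^{(0)},\dots,X^{(n-1)}]=\hat s .$$
By (6.4), the Bayes risk for $\theta_0$ is then $R_{\rm lin}$.

Suppose first that $n=2$. We work on a coordinate axis and let $\omega=s$ be a fair sign. Given $s$, let $X^{(0)},X^{(1)}$ be independent, with $X^{(j)}$ taking the two values $\pm(\sigma^2+K^2u_j^2)^{1/2}$ and having mean $Ku_js$. Its variance is $\sigma^2$. The posterior mean of $s$ is an odd function of two signs, and every such function is linear. By the orthogonality relations in (6.4), it equals $\hat s$.

Suppose next that $n+1\le d$. Let $\omega=(s,e_0,\dots,e_{n-1})$ be a uniformly distributed orthonormal frame in $\mathbb R^d$. Let $\xi_j=\pm\sigma e_j$, with independent fair signs. Given $\omega$, these noises are independent and centered. For every outcome and every $i$,
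$$\Big\langle\sum_ju_j\xi_j-K\rho s,\ X^{(i)}\Big\rangle=u_i\sigma^2-K^2\rho\,u_i=0 .$$
So $\hat s$ is the orthogonal projection of $s$ onto the span of the observations.

Write $X=(X^{(j)})_j$. The pair $(s,X)$ has the law of $(Os^\circ,OX^\circ)$, where $(s^\circ,X^\circ)$ is one fixed outcome and $O$ is Haar distributed on the orthogonal group. Let $O'$ be the identity on the span of $X^\circ$ and minus the identity on its orthogonal complement. Since $OO'$ has the same law as $O$, the pairs $(s,X)$ and $(2\hat s-s,X)$ have the same law. Hence $\mathbb E[s\mid X]=\hat s$.

*Step 2: realization in a single model.* So far the noise law depends on $\omega$ and $j$. We now make it a function of the parameter alone.

Fix $\epsilon\in(0,1)$. Multiply each $X^{(j)}$ and $\theta_j$ by $1-\epsilon$, and add an independent $\mathcal N(0,\epsilon\sigma^2I/d)$ vector to each observation. The Bayes risk is now at least $(1-\epsilon)^2R_{\rm lin}$, the conditional total variances are at most $\sigma^2$, and the constraints in Lemma 6.1 hold strictly. Given $\omega$, the law of each observation is a mixture of two Gaussians, and it is continuous in $\omega$ in total variation.

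We make three further modifications. Each changes $\theta_0$, and the conditional law of the observations in total variation, by an arbitrarily small amount, uniformly in $\omega$. Since $\theta_0$ stays in the ball of radius $Kh$, and estimators may be restricted to that ball, the Bayes risk also changes by an arbitrarily small amount.

First, round $\omega$ to a fine finite net of its compact range. This leaves finitely many conditional densities, indexed by the pairs $(\omega,j)$.

Second, translate these densities slightly so that their means $\theta_j(\omega)$ are all distinct. Call the means $\nu_1,\dots,\nu_N$ and the corresponding centered densities $f_1,\dots,f_N$. Choose Lipschitz functions $\chi_i\ge0$ on $\mathbb R^d$ with $\sum_i\chi_i=1$ and $\chi_i(\nu_i)=1$, and put
$$f(x|\lambda):=\sum_i\chi_i(\lambda)f_i(x-\lambda).$$
This density has mean $\lambda$ and total variance at most $\sigma^2$. At $\lambda=\nu_i$ it is the prescribed density. It is bounded and Lipschitz in $\lambda$, uniformly in $x$.

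Third, let $g_\zeta(z)=c_d\zeta^{-d}(1-\|z\|/\zeta)_+$, normalized to be a probability density. For a small $\kappa>0$ and for $0<\zeta\le\min\{1,\sigma\}$, set
$$p(x|\lambda):=(1-\kappa)f(x|\lambda)+\kappa\,g_\zeta(x-\lambda).$$
The change in total variation is at most $\kappa$ per observation. The mean is still $\lambda$, and the total variance is still at most $\sigma^2$. With $C$ independent of $\zeta$,
$$p(x|x)-p(x|\lambda)\ge(\kappa c_d\zeta^{-d}-C)\min\{\|x-\lambda\|,1\}.$$
For small $\zeta$ the unique MLE is therefore $T(x)=x$, and Assumption 2.1 holds. Taking $\epsilon$ and the three modifications small enough, Lemma 6.1 concludes the proof. ∎

### 6.3 Proof of Theorem 3.3

Let $m:=\max\{d,4\}$, and let $h_0$ be the value of $h$ corresponding to $\rho_0$. By (3.1), $h\ge h_0>m-1$, so $n\ge m$. Constants in this proof depend only on $d$ and $\rho_0$.

*Step 1: reduction to $m+2$ vectors.* Fix $t\ge3n$. Split $\{0,\dots,n-1\}$ into the nonempty blocks
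$$I_a=\{j:\lfloor(a-1)n/m\rfloor\le j<\lfloor an/m\rfloor\},\qquad a=1,\dots,m .$$
Define
$$W_a:=\sum_{j\in I_a}w_j,\qquad v_a:=\frac{K}{BW_a}\sum_{j\in I_a}w_ju_j=\frac{\sigma^2}{B^2W_a}\sum_{j\in I_a}w_j^2,$$
where the last equality follows from (6.1). With $s$ as in (6.2), put $o:=\lambda_t^\star-Khs$ and
$$Y_a:=\frac1{BW_a}\sum_{j\in I_a}w_j\big(T(X_{t-j})-o\big),\qquad Z_i:=\frac1{nB}\sum_{j=in}^{(i+1)n-1}\big(T(X_{t-j})-o\big),\quad i=1,2 .$$
These $m+2$ vectors are independent. The point $o$ is unknown, but their differences do not involve it and are observable.

Let $\mu_a$ and $\Sigma_a$ be the mean and covariance of $Y_a$. We claim that there is a constant $H\ge1$ such that
$$\begin{gathered}
H^{-1}\le W_a\le1,\qquad H^{-1}\le v_a\le H,\qquad |v_a-v_b|\ge H^{-1}\quad(a\ne b),\\
\|s\|\le1,\qquad W_a\operatorname{tr}\Sigma_a\le v_a,\qquad\|\mu_a-v_as\|\le H\sqrt{1-\|s\|^2},\qquad\mathbb E\|Z_i\|^2\le H .
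\end{gathered}\tag{6.5}$$

The quantities $W_a$, $v_a$, $v_a-v_{a+1}$, $B/(Kh)$ and $\sigma^2/(nB^2)$ depend only on $h$ and $m$. For fixed $n$ they extend to continuous positive functions of $h\in[\max\{n-1,h_0\},n]$. Indeed, the only weight that can vanish there is $w_{n-1}$, at $h=n-1$. This requires $n>m$, in which case $I_m$ has at least two elements. Moreover, $v_a$ is $K/B$ times a weighted mean of the decreasing numbers $u_j$ over $I_a$, so $v_a>v_{a+1}$.

As $h\to\infty$, Riemann sums give $B/(Kh)\to\frac13$, $\sigma^2/(nB^2)\to\frac32$, and
$$W_a\to2\int_{J_a}(1-x)\,dx,\qquad v_a\to3\,\frac{\int_{J_a}(1-x)^2dx}{\int_{J_a}(1-x)\,dx},\qquad J_a=\Big[\frac{a-1}m,\frac am\Big].$$
All five quantities thus have positive limits, and they are bounded above and away from zero for $h\ge h_0$. This proves the first line of (6.5). It also proves the bound on $Z_i$, because $\|\mathbb EZ_i\|\le(3n+h)K/B$ and the total variance of $Z_i$ is at most $\sigma^2/(nB^2)$.

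The bound on $\operatorname{tr}\Sigma_a$ follows from the second expression for $v_a$. For the means, note that for $j\le n-1$,
$$\lambda^\star_{t-j}-o=Ku_js-K\sum_{i\le j}(z_i-s).$$
Together with (6.2), this gives
$$\|\mu_a-v_as\|\le W_a^{-1}\sum_i\pi_i\|z_i-s\|\le W_a^{-1}\sqrt{1-\|s\|^2},$$
which completes (6.5).

The normalized error of the triangular average is
$$e:=\frac{L_t-\lambda_t^\star}{B}=\sum_aW_a(Y_a-\mu_a)-s .$$
Since $R_{\rm lin}/B^2=1+\sum_aW_av_a\le1+H$, we have
$$\mathbb E\|e\|^2=\frac{R_{\rm lin}}{B^2}-\Delta,\qquad\Delta:=1-\|s\|^2+\sum_aW_a\,(v_a-W_a\operatorname{tr}\Sigma_a)\ge0.\tag{6.6}$$
Steps 2 and 3 apply to any numbers $W_a,v_a$, any vector $s$ and any independent vectors $Y_a,Z_i$ satisfying (6.5).

*Step 2: the cubic statistic.* Write
$$D_{ab}=Y_a-Y_b,\qquad v_{ab}=v_a-v_b,\qquad \bar Z=\tfrac12(Z_1+Z_2).$$
For $a\ne b$, let $k<l$ be the two smallest indices outside $\{a,b\}$; they exist because $m\ge4$. Put
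$$Q_{ab}:=\phi_{ab}\,\frac{D_{kl}}{v_{kl}},\qquad\phi_{ab}:=\tfrac12\langle Y_a-Z_1,Y_b-Z_2\rangle+\tfrac12\langle Y_a-Z_2,Y_b-Z_1\rangle .$$
For distinct $a,b,c$ put
$$P_{abc}:=A_{ab}\,(Y_c-\bar Z),\qquad A_{ab}:=D_{ab}D_{ab}^{\top}-\Big(\|D_{ab}\|^2-v_{ab}^2-\frac{v_a}{W_a}-\frac{v_b}{W_b}\Big)I .$$
Summing over ordered triples of distinct indices, define
$$F:=\sum_{(a,b,c)}\frac1{W_c}\Big[P_{abc}+v_{ab}\,(Q_{ac}-Q_{bc})+\frac{Q_{ac}}{W_a}\Big].$$
This is a polynomial in the differences of the $m+2$ vectors. Its coefficients are bounded and depend only on the known numbers $W_a,v_a$.

**Lemma 6.2** *The polynomial $\langle e,F\rangle$ has degree at most two in each $Y_a$ and at most one in each $Z_i$. If $\Delta=0$, then*
$$\mathbb E\langle e,F\rangle=2\sum_{(a,b,c)}\Big[v_{ab}^2\,\langle s,\Sigma_cs\rangle+\operatorname{tr}(\Sigma_a\Sigma_b)\Big]>0.\tag{6.7}$$

*Proof* The degree bounds hold for $\langle e,Q_{ab}\rangle$, because $Q_{ab}$ is affine in each vector. They also hold for $\langle e,P_{abc}\rangle=\langle A_{ab}e,Y_c-\bar Z\rangle$. Indeed, the part of $A_{ab}e$ that is cubic in $Y_a$ is
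$$W_a\big(Y_aY_a^\top-\|Y_a\|^2I\big)Y_a=0,$$
and likewise for $Y_b$. By independence, these inner products are integrable, and their expectations depend on the laws only through $\mu_a$, $\Sigma_a$ and $\mathbb EZ_i$.

We may therefore compute with Gaussian $Y_a$ and constant $Z_i$. Let $S_a:=W_a\Sigma_a$, and let $\partial_a$ denote the Jacobian with respect to $Y_a$. For a vector polynomial $\Phi$, Gaussian integration by parts gives
$$\mathbb E\langle e,\Phi\rangle=\sum_a\operatorname{tr}(S_a\,\mathbb E\,\partial_a\Phi)-\langle s,\mathbb E\Phi\rangle.\tag{6.8}$$
When $\Delta=0$, (6.5) and (6.6) give $\|s\|=1$, $\mu_a=v_as$ and $\operatorname{tr}S_a=v_a$. Set
$$\delta_a:=\mu_a-\mathbb E\bar Z,\qquad\beta_{ab}:=\langle\delta_b,S_as\rangle .$$

Apply (6.8) to $Q_{ab}$. The indices $k$ and $l$ together contribute $\mathbb E\phi_{ab}$, which cancels the term $-\langle s,\mathbb EQ_{ab}\rangle$. Also $\mathbb E\,\partial_aQ_{ab}=s\delta_b^\top$ and $\mathbb E\,\partial_bQ_{ab}=s\delta_a^\top$. Hence
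$$\mathbb E\langle e,Q_{ab}\rangle=\beta_{ab}+\beta_{ba}.\tag{6.9}$$

Next apply (6.8) to $P_{abc}$. With $D=D_{ab}$ and $V=Y_c-\bar Z$,
$$\partial_aP_{abc}=-\partial_bP_{abc}=\langle D,V\rangle I+DV^\top-2VD^\top,\qquad\partial_cP_{abc}=A_{ab}.$$
The vectors $D$ and $V$ are independent, with means $v_{ab}s$ and $\delta_c$, and
$$\mathbb EA_{ab}=v_{ab}^2\,ss^\top+\Sigma_a+\Sigma_b .$$
The contributions to (6.8) are therefore
$$\begin{aligned}
\text{indices }a,b:&\quad v_{ab}^2\langle s,\delta_c\rangle-v_{ab}(\beta_{ac}-\beta_{bc}),\\
\text{index }c:&\quad v_{ab}^2\langle s,S_cs\rangle+\operatorname{tr}\big(S_c(\Sigma_a+\Sigma_b)\big),\\
-\langle s,\mathbb EP_{abc}\rangle:&\quad-v_{ab}^2\langle s,\delta_c\rangle-\beta_{ac}/W_a-\beta_{bc}/W_b .
\end{aligned}$$

Since $\delta_a-\delta_b=v_{ab}s$, we have $\beta_{ca}-\beta_{cb}=v_{ab}\langle s,S_cs\rangle$. Combining this with (6.9), the triple $(a,b,c)$ contributes to $\mathbb E\langle e,F\rangle$ the amount
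$$2v_{ab}^2\langle s,\Sigma_cs\rangle+\operatorname{tr}\big(\Sigma_c(\Sigma_a+\Sigma_b)\big)+\frac{\beta_{ca}}{W_cW_a}-\frac{\beta_{bc}}{W_bW_c}.$$
The last two terms cancel in the sum over ordered triples. This proves the equality in (6.7).

Every term in (6.7) is nonnegative. If all of them vanished, the $m+1$ nonzero positive semidefinite matrices $ss^\top,\Sigma_1,\dots,\Sigma_m$ would have mutually orthogonal ranges. This is impossible because $m+1>d$. ∎

Both $\mathbb E\langle e,F\rangle$ and $\Delta$ are continuous functions of the data $(W_a,v_a,s,\mu_a,\Sigma_a,\mathbb EZ_i)$. The data allowed by (6.5) form a compact set. By Lemma 6.2, there is thus a constant $\eta>0$ such that
$$\Delta\le\eta\quad\Longrightarrow\quad\mathbb E\langle e,F\rangle\ge2\eta.\tag{6.10}$$

*Step 3: heavy tails.* The statistic $F$ need not be square integrable. Truncating it may destroy (6.10) when much of the variance is carried by rare large values. We add a second statistic that compensates for this loss.

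Let $r\ge\sqrt{2H}$. Let $\mathcal A$ be the event that all pairwise distances among the $m+2$ vectors are at most $4r$, and put
$$\Theta:=\sum_a\mathbb E\big[\|Y_a\|^2;\ \|Y_a\|>2r\big].$$
By Lemma 6.2,
$$|\langle e,F\rangle|\le C\prod_a(1+\|Y_a\|^2)\prod_i(1+\|Z_i\|).$$
Outside $\mathcal A$, one of the vectors has norm greater than $2r$. The vectors are independent, their second moments are bounded by (6.5), and $\mathbb E[1+\|Z_i\|;\|Z_i\|>2r]\le H/r$. So, with $C_1$ independent of $r$,
$$\mathbb E\big[|\langle e,F\rangle|;\ \mathcal A^c\big]\le C_1(\Theta+1/r).\tag{6.11}$$

Now let
$$\mathcal B_a:=\{\|Y_a-Z_1\|>r\},\qquad N:=\sum_a(Y_a-Z_1)\mathbf 1_{\mathcal B_a}.$$
For $b\neq a$, the centered vector $Y_b-\mu_b$ is independent of $(Y_a,Z_1)$. Hence
$$\mathbb E\langle e,N\rangle=\sum_a\mathbb E\Big[W_a\|Y_a\|^2-W_a\langle Y_a,Z_1\rangle-\langle W_a\mu_a+s,\,Y_a-Z_1\rangle;\ \mathcal B_a\Big].$$
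The last two terms in the bracket have bounded second moments, by (6.5) and the independence of $Y_a$ and $Z_1$. Since $\mathbb P(\mathcal B_a)\le C/r^2$, the Cauchy–Schwarz inequality shows that they contribute $O(1/r)$. For the first term, $\mathcal B_a$ contains the event $\{\|Y_a\|>2r,\ \|Z_1\|\le r\}$, and $\mathbb P(\|Z_1\|\le r)\ge\frac12$. So, with $C_2$ independent of $r$,
$$\mathbb E\langle e,N\rangle\ge\frac{\Theta}{2H}-\frac{C_2}{r}.\tag{6.12}$$

Define
$$G:=F\,\mathbf 1_{\mathcal A}+2HC_1N .$$
The terms in $\Theta$ from (6.11) and (6.12) cancel, leaving
$$\mathbb E\langle e,G\rangle\ge\mathbb E\langle e,F\rangle-\frac{C_1(1+2HC_2)}{r}.$$
Fix $r$ so large that the last fraction is at most $\eta$. The polynomial $F$ is bounded on $\mathcal A$, since it depends only on differences, and $\|N\|\le\sum_a\|Y_a-Z_1\|$. With (6.10), we conclude that
$$\mathbb E\|G\|^2\le C_3\ \text{ always},\qquad\mathbb E\langle e,G\rangle\ge\eta\ \text{ if }\Delta\le\eta.\tag{6.13}$$

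*Step 4: the tracker.* The statistic $G$ depends only on observable differences and known constants. So, for $\epsilon>0$,
$$\hat\lambda_t:=L_t-\epsilon BG$$
is a tracker of the required form. By (6.6), (6.13) and the Cauchy–Schwarz inequality,
$$\frac{\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2-R_{\rm lin}}{B^2}\le
\begin{cases}-2\epsilon\eta+\epsilon^2C_3,&\Delta\le\eta,\\[2pt]
-\eta+2\epsilon\sqrt{(1+H)C_3}+\epsilon^2C_3,&\Delta>\eta .\end{cases}$$
For a sufficiently small constant $\epsilon$, both expressions are at most $-\epsilon\eta$. Since $R_{\rm lin}\le(1+H)B^2$, the theorem holds with $\gamma=\epsilon\eta/(1+H)$. ∎
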